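# Best Rates of Convergence for Variable Normal-Kernel Density Estimators with Complete or Randomly Censored Data

Claude

*Autonomous unpublished manuscript*

> A variable kernel estimator spreads the empirical or Kaplan–Meier mass of each observation with a bandwidth of its own. For the normal kernel, we find the best $L_p$ rate, $1\le p\le\infty$, that any data-dependent choice of these bandwidths can achieve over a sufficiently large Hölder ball of compactly supported densities on $\mathbb R^d$ with smoothness $\beta>2$. Under censoring, follow-up is assumed to extend beyond the support. Up to logarithmic factors the rate is $n^{-\alpha}$, where
> $$\alpha=\min\Big\{\frac{\beta}{2\beta+d},\ \frac2d,\ \frac{2+1/p}{d+2}\Big\}.$$
> The bandwidths alone yield the unrestricted minimax rate for every $\beta>2$ if and only if $d\le 2+2/p$. The upper bound comes from a deterministic approximation theorem, which uses only the local convergence of the empirical measure.

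*AMS subject classifications.* 62G07, 62G20, 62N02.

*Key words and phrases.* Sample-point-dependent bandwidths, Kaplan–Meier measure, local convergence, minimax rates, heat equation.

## 1. Introduction

Let $F_n$ be the empirical measure of a sample $Y_1,\dots,Y_n$ with density $f$ on $\mathbb R^d$ or, under random censorship, the measure defined by the Kaplan–Meier (1958) estimator. If $w_i$ is its mass at $Y_i$, a variable kernel estimator has the form
$$f_n(x)=\sum_i w_iR_i^{-d}K\big((x-Y_i)/R_i\big), \tag{1}$$
where $K$ is a probability density and the bandwidths $R_i>0$ may depend on all the data. Breiman, Meisel and Purcell (1977) proposed nearest neighbour distances for the $R_i$. Schäfer (1986) extended the local oscillation bound of Stute (1982) to censored data and deduced a rate for such bandwidths. He compared (1) with an estimator having nonrandom bandwidths $r_n(Y_i)$, and treated the difference as an error term.

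How much can be gained by varying the bandwidths? On the line, a constant bandwidth cannot give an $L_1$ rate better than $n^{-2/5}$ (Devroye and Penrod (1984)). Abramson (1982) found that bandwidths proportional to $f(Y_i)^{-1/2}$ remove the leading bias term. McKay (1993) and Jones, McKay and Hu (1994) refined this rule. Giné and Sang (2013) proved that the refinements attain the minimax uniform rates for four derivatives in $\mathbb R^d$ and for six on the line, on bounded sets where $f$ stays away from zero.

Results for global losses have been mostly negative. Hall (1992) and Terrell and Scott (1992) showed that regions of low density can destroy the advantage of Abramson's rule. For bandwidths depending on the point of estimation, Devroye and Lugosi (2000) showed that the best choice cannot be learned from the data.

In this paper we determine the best global rate of (1) over *all* bandwidth rules, for the normal kernel. Let $f$ range over a sufficiently large Hölder ball of smoothness $\beta>2$ with support in the unit cube, and let follow-up extend beyond the support. Then the best $L_p$ rate is $n^{-\alpha}$ up to logarithmic factors, where
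$$\alpha=\min\Big\{\frac{\beta}{2\beta+d},\ \frac2d,\ \frac{2+1/p}{d+2}\Big\}. \tag{2}$$
The first exponent limits every estimator. The second is the cost of filling the gaps between the observations by spreading mass symmetrically. The third is caused by zeros of $f$.

When the first exponent is strictly the smallest, the restriction to the form (1) asymptotically costs at most a factor 2 in minimax risk, and nothing for $p=2$. This happens for every $\beta>2$ in dimensions $d\le4$ for $L_1$, $d\le3$ for $L_2$, and $d\le2$ for the uniform norm. In contrast, for a compactly supported density no nonrandom bandwidth function improves on $n^{-2/(d+4)}$. So the gain comes from the randomness of the bandwidths. Our construction undersmooths heavily and then cancels the sampling noise by small changes of the individual $R_i$.

Section 3 establishes the local convergence that we need. Section 4 contains the main step, which turns local convergence into an approximation of $f$ by (1). Lower bounds follow in Section 5, and (2) is proved in Section 6. We do not determine the logarithmic factors when the second or third exponent is active, and we make no claim about efficient computation of the bandwidths.

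## 2. Notation and assumptions

The vectors $Y_i=(T_i,Z_i)\in\mathbb R\times\mathbb R^{d-1}$ are i.i.d. with density $f$, and $F(A)=\int_Af$. The censoring times $U_i\in(0,\infty]$ are i.i.d. and independent of the $Y_i$. The data are $X_i=\min(T_i,U_i)$, $\delta_i=1\{T_i<U_i\}$ and, when $\delta_i=1$, the covariate $Z_i$.

Except in Theorem 4.1 and the example following it, $f$ vanishes outside $[0,1]^d$. The function $G(t)=P(U_1>t)$ is fixed and continuous, with $G(1)>0$. Complete data correspond to $G\equiv1$. Put
$$N_n(t)=\#\{i:X_i\ge t\},\qquad G_n(t)=\prod_{X_i<t}\Big(1-\frac1{N_n(X_i)}\Big)^{1-\delta_i},\qquad w_i=\frac{\delta_i}{nG_n(X_i)}.$$
The measure $F_n$ has mass $w_i$ at $Y_i$, and $F_n^*$ is defined likewise with $G$ in place of $G_n$. The $w_i$ are the Kaplan–Meier jumps (Schäfer (1986); see Stute (1993) for covariates). Hence $\sum_{X_i\ge t}w_i\le N_n(t)/(nG_n(t))$ whenever $N_n(t)\ge1$, and $\sum w_i\le1$.

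From now on $K$ is the standard normal density, and $K_t$ is the centred normal density with covariance $t$ times the identity. With $f_n$ as in (1), define
$$D_p(F_n,f)=\inf_{R_1,\dots,R_n>0}\|f_n-f\|_p,\qquad \gamma=\min(1/2,\,2/d).$$
All $L_p$ norms are taken over $\mathbb R^d$, and $\|\nabla^2f(x)\|$ is the operator norm of the Hessian. If $B$ is a ball or a cube, $aB$ is its concentric dilate.

Let $m$ be the largest integer below $\beta$. The class $\mathcal F(\beta,L)$ consists of the densities on $\mathbb R^d$ that vanish outside $[0,1]^d$, have derivatives up to order $m$ bounded by $L$, and have derivatives of order $m$ that are Hölder continuous with exponent $\beta-m$ and constant $L$.

A *box* is a product of $d$ intervals. Local convergence will be used in the form
$$|F_n(I)-F(I)|\le(\lambda F(I))^{1/2}+\lambda\qquad\text{for all boxes } I. \tag{3}$$
Let $u$ be smooth and supported in a cube $I$ of side $r$. Writing $u(y)=\int_{z\le y}\partial_1\cdots\partial_du(z)\,dz$ and using Fubini's theorem, we obtain from (3)
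$$\Big|\int u\,d(F_n-F)\Big|\le r^d\|\partial_1\cdots\partial_du\|_\infty\big((\lambda F(I))^{1/2}+\lambda\big). \tag{4}$$
The letters $c,C$ denote positive constants that do not depend on $n$ or $\lambda$.

## 3. Local convergence of $F_n$ on boxes

We need Schäfer's comparison of $F_n$ with $F_n^*$ at all scales and on the whole support. The estimate of $G/G_n$ in the proof is of the type studied by Csörgő (1996).

**THEOREM 3.1.** *There is $C_0$, depending only on $d$ and $G(1)$, with the following property. For $n\ge2$ and $\lambda=C_0\log(n)/n$, with probability at least $1-n^{-2}$,*
$$|F_n^*(I)-F(I)|+|F_n-F_n^*|(I)\le(\lambda F(I))^{1/2}+\lambda\qquad\text{for all boxes } I.$$
*Here $|F_n-F_n^*|$ is the variation measure. In particular, (3) holds.*

**PROOF.** We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi (2005), Section 5.1). For a class of events of VC dimension $v$, they give, with probability at least $1-n^{-2}$,
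$$|P_n(A)-P(A)|\le(\lambda'P(A))^{1/2}+\lambda'$$
for all $A$ in the class. Here $P_n$ is the empirical law and $\lambda'=C(v)\log(n)/n$, with $C(v)\ge1$. Apply this to the events $\{Y\in I,\delta=1\}$, $\{X\in J\}$ and $\{X\in J,\delta=0\}$, for boxes $I$ and intervals $J$. We may assume $16\lambda'<1$.

Since $1/G(T)=\int_0^{1/G(1)}1\{1/G(T)>s\}\,ds$ and $G$ is monotone, the bound for $F_n^*-F$ follows at once. So does $F_n^*(I)\le C(F(I)+\lambda')$.

Let $\bar F(t)=P(T>t)$, $H=\bar FG$ and $H_n=N_n/n$. Choose $t_0$ with $H(t_0)=16\lambda'$. On $[0,t_0]$ we have $|H_n/H-1|\le2(\lambda'/H)^{1/2}\le\frac12$. Let $H^0(J)=P(X\in J,\delta=0)$, with empirical version $H_n^0$. For $t\le t_0$,
$$\log\frac{G(t)}{G_n(t)}=\int_{[0,t)}\frac{d(H_n^0-H^0)}{H}+\int_{[0,t)}\Big(\frac1{H_n}-\frac1H\Big)dH_n^0+O\Big(\frac1{N_n(t)}\Big).$$
Integrate the first term by parts and use $|(H_n^0-H^0)[u,t)|\le2(\lambda'H(u))^{1/2}$. The second term is at most $C(n\lambda')^{1/2}\sum_{j>N_n(t)}j^{-3/2}$ in absolute value. Thus all three terms are $O((\lambda'/H(t))^{1/2})$, and
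$$|G/G_n-1|\le C(\lambda'/\bar F)^{1/2}\quad\text{on }[0,t_0].$$
Now cut $I\cap\{T\le t_0\}$ into the boxes on which $2^{-j-1}<\bar F(T)\le2^{-j}$. Since $dF_n=(G/G_n)\,dF_n^*$,
$$|F_n-F_n^*|(I\cap\{T\le t_0\})\le C\sum_{j\ge0:\,2^{-j}\ge\lambda'}(2^j\lambda')^{1/2}\big(\min(F(I),2^{-j})+\lambda'\big)\le C\big((\lambda'F(I))^{1/2}+\lambda'\big).$$
Finally, both measures give $\{T>t_0\}$ mass at most $CH_n(t_0)\le C\lambda'$. □

## 4. Approximation of a density by choice of the bandwidths

A *local scale* for a $C^2$ density $f$ is a function $\ell:\mathbb R^d\to[0,\infty)$ with Lipschitz constant at most 1 such that
$$\ell\,|\nabla f|\le2f,\qquad \ell^2\|\nabla^2f\|\le f.$$
The next theorem involves no probability and no condition on the support.

**THEOREM 4.1.** *Let $f$ be a $C^2$ density with local scale $\ell$. Let $F_n$ be any measure with finitely many atoms $Y_i$ and total mass $\sum w_i\le1$ that satisfies (3) with $\lambda\le\lambda_0$. Put $\Lambda=\log(1/\lambda)$ and*
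$$e=f\min\big\{1,\ (\lambda/(f\ell^d))^\gamma\big\},$$
*with $e=f$ where $f\ell=0$. Then, for $1\le p\le\infty$,*
$$D_p(F_n,f)\le C\Lambda^{20d+32}\|e\|_p .$$
*The constants $C$ and $\lambda_0>0$ depend only on $d$.*

We shall minimize the error over variances confined to short intervals, and represent the minimum by a linear functional. Applied to the kernels, this functional gives a solution $\psi$ of the heat equation. The sampling noise increases the error by an amount controlled by $|\Delta\psi|$. Optimality of the variances decreases it by an amount proportional to $|\partial_t\psi|=\frac12|\Delta\psi|$. The parameters are chosen so that the decrease is larger.

**PROOF.** Constants depend only on $d$, and $\Lambda$ is large. We may assume $\|e\|_p<\infty$ and all $w_i>0$. Put
$$\kappa=\Lambda^{-2d-5},\qquad\zeta=\Lambda^{-4d-6},\qquad\omega=\Lambda^2\zeta^{-5}\|e\|_p .$$
We must show that $D_p(F_n,f)=O(\omega)$.

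*Step 1: a covering.* Let $\Omega=\{f\ell>0\}$. For $x\in\Omega$ and $|y-x|\le\ell(x)/2$, the gradient bound gives
$$|\log f(y)-\log f(x)|\le4|y-x|/\ell(x).$$
Since $\int f=1$, it follows that $f\ell^d\le C$. Hence $\lambda f\le Ce$ and $\lambda\|f\|_p=O(\omega)$.

Choose a maximal family of points $x_k\in\Omega$ for which the balls $B(x_k,\zeta\ell(x_k)/10)$ are disjoint. Put $\ell_k=\zeta\ell(x_k)$ and $B_k=B(x_k,\ell_k)$. By maximality the balls $\frac12B_k$ cover $\Omega$. By comparison of volumes the balls $4B_k$ have bounded overlap. Normalizing bump functions, we obtain smooth $\chi_k\ge0$ supported in $B_k$, with $\sum\chi_k=1$ on $\Omega$ and with derivatives of order $j$ bounded by $C_j\ell_k^{-j}$. Define
$$f_k=f(x_k),\qquad\varepsilon_k=\Big(\frac{\lambda}{f_k\ell_k^d}\Big)^{\gamma},\qquad t_k=\zeta^{-3}\varepsilon_k\ell_k^2,\qquad b_k=f_k\min(1,\Lambda^2t_k/\ell_k^2).$$
On $10dB_k$, both $f/f_k$ and $\ell/\ell(x_k)$ equal $1+O(\zeta)$. Hence $\varepsilon_j/\varepsilon_k$ and $t_j/t_k$ equal $1+O(\zeta)$ whenever $4B_j$ meets $4B_k$. Since $d\gamma\le2$,
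$$\sum_kb_k1_{4B_k}\le C\Lambda^2\zeta^{-5}e. \tag{5}$$

Call $k$ *good* if $t_k\le\ell_k^2/\Lambda^2$, and *bad* otherwise. A good $k$ has $f_k\ell_k^d\ge\lambda$, so there are at most $C/\lambda$ good indices. Using $d\gamma\le2$ again, we get for good $k$
$$f_k\big(\zeta t_k^{1/2}\big)^d\ge\zeta^{-d/2}\lambda. \tag{6}$$
By (3), every cube $I\subset3B_k$ of side at least $\zeta t_k^{1/2}$ therefore satisfies
$$F(I)\ge16\lambda,\qquad \tfrac12F(I)\le F_n(I)\le2F(I). \tag{7}$$
We also have
$$\Big\|\sum_{k\text{ good}}b_k\,K_{vt_k}*1_{3B_k}\Big\|_p=O(\omega)\qquad\text{uniformly in }0<v\le2. \tag{8}$$
To see this, split $K_{vt_k}$ at radius $\ell_k$. The inner parts are covered by (5). Each outer part has mass at most $C\exp(-\Lambda^2/8)\le\lambda$, so it contributes $O(\lambda\omega)$, and there are at most $C/\lambda$ of them.

*Step 2: choice of the variances.* For each good $k$, take the half-open dyadic cubes with side in $(t_k^{1/2}/2,\,t_k^{1/2}]$ that meet $2B_k$. Let $\mathcal Q$ consist of the maximal cubes among all these. They are disjoint and cover every good $2B_k$. For $q\in\mathcal Q$, fix an index $k(q)$ from which $q$ arose. Then $3q\subset3B_{k(q)}$. Put
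$$\tau_q=t_{k(q)},\qquad J_q=[(1-\kappa)\tau_q,\,(1+\kappa)\tau_q].$$
If $q$ meets $2B_k$ and $k$ is good, then $q\subset3B_k$ and
$$|t_k-\tau_q|\le C\zeta\tau_q,\qquad\text{so that } t_k\in J_q. \tag{9}$$
In particular, each $q$ meets a bounded number of good $2B_k$.

For $Y_i\in q$, put $\tau_i=\tau_q$ and let the variance $s_i=R_i^2$ range over $J_q$. Call the remaining points *outer*, and fix $s_i=\tau_i=t_\infty$ for them. Here $t_\infty=1$ if $p=1$. If $p>1$, we take $t_\infty$ so large that $\|K_{t_\infty}\|_p\le\omega$.

Let $s=(s_i)$ minimize $\|f-f_n\|_p$ over this compact convex set, and let $D$ be the minimum. We may assume $D>0$. Consider the functions
$$f-f_n-\sum_iw_i(s_i'-s_i)\,\partial_tK_t(\cdot-Y_i)\big|_{t=s_i},\qquad s'\text{ admissible}.$$
They form a convex set. None has norm less than $D$, since otherwise a small move from $s$ towards $s'$ would reduce the error. By the Hahn–Banach theorem, some linear functional $\varphi$ on $L_p$ of norm one is at least $D$ on this set. Put
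$$\psi(t,y)=\varphi(K_t(\cdot-y)),\qquad g=\partial_t\psi=\tfrac12\Delta\psi.$$
Taking $s'=s$ gives
$$D=\varphi(f)-\sum_iw_i\psi(s_i,Y_i). \tag{10}$$
Changing one coordinate shows that $s_i$ maximizes $s_i'\,g(s_i,Y_i)$ over $s_i'\in J_q$. Thus
$$(s_i-\tau_q)\,g(s_i,Y_i)=\kappa\tau_q|g(s_i,Y_i)|\qquad\text{for }Y_i\in q. \tag{11}$$

*Step 3: the gain from optimality.* Define
$$a_q=\lambda^2\|K_{\tau_q}\|_p,\qquad M_q=a_q+\tau_q\sup_{J_q\times q}|g|,\qquad M=\sum_{q\in\mathcal Q}M_qF(q).$$
We claim that
$$\sum_iw_i\big(\psi(s_i,Y_i)-\psi(\tau_i,Y_i)\big)\ge c\Lambda\zeta M-O(\omega). \tag{12}$$

Fix $q$, write $\tau=\tau_q$, and let $t\in J_q$. The map $z\mapsto\partial_tK_t(\cdot-z)$ is entire with values in complex $L_p$. By the explicit form of $K_t$, its norm is at most $C\tau^{-1}\|K_\tau\|_p$ when $|\operatorname{Im}z|\le2(d\tau)^{1/2}$. Hence $\tau g(t,\cdot)$ is entire and bounded by $C\|K_\tau\|_p$ on the complex ball of radius $2(d\tau)^{1/2}$ about the centre of $q$.

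On the ball of half this radius, its Taylor polynomial of degree $m=\lceil3\Lambda\rceil$ has error at most $C2^{-m}\|K_\tau\|_p\le Ca_q$. By Cauchy's estimates, the derivatives of order $j\le2$ of the error are at most $Ca_q\tau^{-j/2}$ on $q$. Markov's inequality states that a polynomial $P$ of degree at most $m$ satisfies $\sup|P'|\le2m^2r^{-1}\sup|P|$ on an interval of length $r$. Applying it in each coordinate, we obtain on $J_q\times q$
$$\tau^{3/2}|\nabla g|\le C\Lambda^2M_q,\qquad\tau^2|\partial_tg|=\tfrac12\tau^2|\Delta g|\le C\Lambda^4M_q. \tag{13}$$

Since $\kappa\Lambda^4$ is small, (13) yields a cube $q'\subset q$ of side $c\Lambda^{-2}\tau^{1/2}$ such that $\tau|g|\ge M_q/2-a_q$ on all of $J_q\times q'$. By (11), (13) and Taylor's formula, every $Y_i\in q$ satisfies
$$\psi(s_i,Y_i)-\psi(\tau,Y_i)\ge\kappa\tau|g(s_i,Y_i)|-C\kappa^2\Lambda^4M_q.$$
By (7), $F_n(q')\ge c\Lambda^{-2d}F(q)$ and $F_n(q)\le2F(q)$. So the points in $q$ contribute at least
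$$(c\kappa\Lambda^{-2d}-C\kappa^2\Lambda^4)M_qF(q)-a_qF(q)\ \ge\ c\Lambda\zeta M_qF(q)-a_qF(q)$$
to the sum in (12). Moreover, $F(q)\|K_{\tau_q}\|_p\le C\|f1_q\|_p$, and by (7) there are at most $1/\lambda$ cubes. Hence $\sum a_qF(q)\le C\lambda\|f\|_p=O(\omega)$, which proves (12).

*Step 4: the error before optimization.* It remains to prove
$$\varphi(f)-\sum_iw_i\psi(\tau_i,Y_i)\le C\zeta M+O(\omega). \tag{14}$$
Indeed, (10), (12) and (14) give $D\le(C-c\Lambda)\zeta M+O(\omega)$, and $C-c\Lambda<0$.

From here on, sums over $k$ run over the good indices. Put $\chi=\sum_k\chi_k$ and $d\nu_k=\chi_k\,d(F-F_n)$. Let $\Theta$ be a fixed smooth function supported in the unit ball, and let $\zeta t_k^{1/2}/2\le r\le\ell_k$. Then $f_kr^d\ge\lambda$ by (6). Using (4), then $\gamma\le1/2$, and then $d\gamma\le2$, we get
$$\Big|\int\Theta\Big(\frac{x-y}{r}\Big)d\nu_k(y)\Big|\le C(\lambda f_kr^d)^{1/2}\le Cf_kr^d\Big(\frac\lambda{f_kr^d}\Big)^\gamma\le C\varepsilon_kf_k\ell_k^2r^{d-2}. \tag{15}$$
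The integral vanishes for $x\notin2B_k$. In the same way, $|\nu_k(\mathbb R^d)|\le C\varepsilon_kf_k\ell_k^d\le Cb_k\ell_k^d$.

The left side of (14) equals $A_1-A_2+A_3+A_4+A_5$, where
$$A_1=\varphi((1-\chi)f),\qquad A_2=\sum_iw_i(1-\chi(Y_i))\psi(\tau_i,Y_i),$$
$$A_3=\sum_k\varphi\big(\chi_kf-K_{t_k}*(\chi_kf)\big),$$
$$A_4=\sum_{k,i}w_i\chi_k(Y_i)\big(\psi(t_k,Y_i)-\psi(\tau_i,Y_i)\big),\qquad A_5=\sum_k\int\psi(t_k,y)\,d\nu_k(y).$$

We have $f=e$ outside $\Omega$, and $b_j=f_j$ for bad $j$. So $A_1=O(\omega)$ by (5).

In $A_2$, consider first a cube $q$ on which $\chi$ is not identically 1. It meets a bad ball, so $f_{k(q)}\le2b_{k(q)}$. For $y,y'\in q$ we have $K_{\tau_q}(\cdot-y)\le CK_{2\tau_q}(\cdot-y')$. With (7) this gives
$$\sum_{Y_i\in q}w_iK_{\tau_q}(\cdot-Y_i)\le Cb_{k(q)}\,K_{2\tau_q}*1_q,$$
and these cubes contribute $O(\omega)$ by (8). If $p>1$, the outer points contribute at most $\omega$ by the choice of $t_\infty$. If $p=1$, they contribute at most
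$$\int(1-\chi)\,dF_n\le\int(1-\chi)\,dF+\sum_k|\nu_k(\mathbb R^d)|=O(\omega),$$
where we used $\sum w_i\le1$ and (5). Thus $A_2=O(\omega)$.

By the heat equation,
$$\chi_kf-K_{t_k}*(\chi_kf)=-\frac{t_k}2\int_0^1K_{vt_k}*\Delta(\chi_kf)\,dv.$$
Also $t_k|\Delta(\chi_kf)|\le Ct_kf_k\ell_k^{-2}1_{B_k}\le Cb_k1_{B_k}$. So $A_3=O(\omega)$ by (8).

By (9) and (7), $|A_4|\le C\zeta\sum_qM_qF_n(q)\le C\zeta M$.

For $A_5$, fix a smooth radial probability density $S$ supported in the unit ball. Let $\Gamma$ be the convolution of $\delta_0-S$ with the fundamental solution of $\Delta$, where $\delta_0$ is the unit mass at 0. By the mean value property, $\Gamma$ vanishes outside the unit ball, and so it is integrable. Put $S_r(x)=r^{-d}S(x/r)$ and $\Gamma_r(x)=r^{2-d}\Gamma(x/r)$. Then
$$\Delta\Gamma_r=\delta_0-S_r,\qquad\|\Gamma_r\|_1=Cr^2.$$
Consequently $\psi=S_r*\psi+2\Gamma_r*g$, with convolution in the space variable, and
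$$\int\psi(t_k,y)\,d\nu_k(y)=\varphi(K_{t_k}*S_{\ell_k}*\nu_k)+2\int g(t_k,x)\,(\Gamma_{\ell_k}*\nu_k)(x)\,dx. \tag{16}$$
By (15), $|S_{\ell_k}*\nu_k|\le Cb_k1_{2B_k}$. So the first terms in (16) sum to $O(\omega)$ by (8).

For the second term, halve $\ell_k$ repeatedly until reaching $r_0\in(\zeta t_k^{1/2}/2,\ \zeta t_k^{1/2}]$. This takes $O(\Lambda)$ steps because $\varepsilon_k\ge c\lambda$. The function $\Theta=\Gamma_1-\Gamma_{1/2}$ is smooth, since its Laplacian is smooth. At each step, (15) therefore gives
$$|(\Gamma_r-\Gamma_{r/2})*\nu_k|\le C\varepsilon_kf_k\ell_k^2=C\zeta^3f_kt_k.$$
For every $q\in\mathcal Q$ meeting $2B_k$, it follows with (7) that
$$\int_q|\Gamma_{\ell_k}*\nu_k|\le C\Lambda\zeta^3t_kF(q)+Cr_0^2\,(F+F_n)(3q)\le C\zeta\tau_qF(q).$$
These cubes cover $2B_k$, outside which $\Gamma_{\ell_k}*\nu_k$ vanishes. On each of them $|g(t_k,\cdot)|\le M_q/\tau_q$, by (9). Each cube occurs for a bounded number of $k$, so the second terms in (16) sum to at most $C\zeta M$. This proves (14). □

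For example, the standard normal density has the local scale $1/(1+|x|)$, and $\|e\|_p=O(\lambda^\gamma)$. For complete data, the VC inequality gives (3) without any condition on the support. So in this example $D_p=O(n^{-\gamma}\log(n)^C)$ a.s., for every $p$. For general Hölder densities we must control the zeros.

**COROLLARY 4.2.** *Let $\beta>2$, $1\le p\le\infty$, and*
$$\eta=\min\Big\{\frac12,\ \frac2d,\ \frac{2+1/p}{d+2},\ \frac\beta{\beta+d}\Big\}.$$
*If $f\in\mathcal F(\beta,L)$ and $F_n$ is as in Theorem 4.1, then $D_p(F_n,f)\le C\Lambda^{20d+34}\lambda^\eta$, where $C=C(d,\beta,L)$.*

**PROOF.** Since $4/(4+d)\ge\gamma$, replacing $\beta$ by $\min(\beta,4)$ does not change $\eta$. So assume $2<\beta\le4$. Let $\ell(x)$ be the supremum of those $r\in(0,1]$ for which
$$r^2\sup_{B(x,r)}\|\nabla^2f\|\le\inf_{B(x,r)}f,$$
and let $\ell(x)=0$ if there is none. Inclusion of balls shows that $\ell$ has Lipschitz constant at most 1. For such an $r$, Taylor's formula and $f\ge0$ give $0\le\frac32f(x)-r|\nabla f(x)|$. Thus $\ell$ is a local scale.

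We use the rescaling of Fefferman and Phong (1978). Where $f(x)>0$, put
$$\rho(x)=\max\big\{f(x)^{1/\beta},\ \|\nabla^2f(x)\|^{1/(\beta-2)}\big\}\le C,\qquad\sigma(x)=\big(f(x)/\rho(x)^\beta\big)^{1/2}\le1,$$
and $v(u)=\rho(x)^{-\beta}f(x+\rho(x)u)$. On the unit ball, $v$ differs by at most $C$ from its Taylor polynomial at 0, taken of degree 2 if $\beta\le3$ and of degree 3 otherwise. The even part of this polynomial is bounded, by the choice of $\rho$. Since $v\ge0$, the odd part is bounded below, and hence bounded. So the Hölder norm of order $\beta$ of $v$ on the unit ball is at most $C$.

Now $v(0)=\sigma^2$ and $v\ge0$ imply $|\nabla v(0)|\le C\sigma$. Hence $v\ge\sigma^2/2$ on $B(0,c\sigma)$, and
$$\ell(x)\ge c\,\sigma(x)\rho(x). \tag{17}$$

For dyadic numbers $r\le C$ and $s\le1$, let $A=\{x:r/2<\rho(x)\le r,\ s/2<\sigma(x)\le s\}$. We claim that $A$ has Lebesgue measure at most $Cs$. This is clear for $s=1$.

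Let $s\le1/2$ and $x\in A$. Then $\|\nabla^2v(0)\|=1$, so there is a direction $\theta$ with $|\partial_\theta^2v|\ge1/2$ on $B(0,c)$. On the rescaled copy of $A$ we have $0\le v\le16s^2$. Consider three points of this set in $B(0,c)$, on a line parallel to $\theta$ and at mutual distances at least $h$. Their second divided difference is at most $Cs^2/h^2$ and at least $1/4$ in absolute value, so $h\le Cs$. Each such line therefore meets the set in length at most $Cs$, and $A\cap B(x,cr)$ has measure at most $Csr^d$. Since $Cr^{-d}$ such balls cover $A$, the claim follows.

As $\eta\le\gamma$, we have $e\le f(\lambda/(f\ell^d))^\eta$. With (17) this gives
$$\|e1_A\|_p\le C\lambda^\eta\,s^{2+1/p-(d+2)\eta}\,r^{\beta-(\beta+d)\eta}\le C\lambda^\eta.$$
The set $\{f\ge\lambda\}$ is covered by $O(\Lambda^2)$ such sets $A$. Its complement contributes at most $\lambda$ to $\|e\|_p$. Now apply Theorem 4.1. □

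## 5. Lower bounds

In this section the bandwidths and the constants may depend on $f$. The exponent $\gamma$ in (18) also governs the convergence of empirical measures against twice differentiable test functions (Kloeckner (2020)).

**THEOREM 5.1.** *Let $f$ be a density vanishing outside $[0,1]^d$, let $1\le p\le\infty$, and let $n$ be large.*

*(a) If $d\ge5$ or $G\equiv1$, then*
$$E\,D_p(F_n,f)\ge cn^{-\gamma}. \tag{18}$$
*The same bound holds for the expected error of any $f_n=\sum w_iq_i$ in which $q_i$ is a data-dependent probability density symmetric about $Y_i$.*

*(b) If $f(x)=c_0(x_1-\frac12)^2$ on $[\frac14,\frac34]^d$ with $c_0>0$, then*
$$E\,D_p(F_n,f)\ge c\big(n^{-1/(d+2)}/\log n\big)^{2+1/p}. \tag{19}$$

*(c) If $R_i=r_n(Y_i)$ for nonrandom measurable functions $r_n$, then*
$$E\|f_n-f\|_p\ge cn^{-2/(d+4)}. \tag{20}$$

**PROOF.** Since $\int f_n\le1$, we have $\|f_n-f\|_1\le2\int(f-f_n)_+\le2\|f_n-f\|_p$. So we may take $p=1$ in (a) and (c).

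(a) Let $W(x)=\min(|x|^2,2d+2)$. For $y\in[0,1]^d$ and all $z$,
$$\tfrac12\big(W(y+z)+W(y-z)\big)\ge W(y)+\min(|z|^2,1).$$
Indeed, the left side equals $|y|^2+|z|^2$ if neither term is truncated, and is at least $d+1$ otherwise. With $\xi=\int W\,d(F_n-F)$, symmetry of the $q_i$ gives
$$\sum_iw_i\int\min(|x-Y_i|^2,1)\,q_i(x)\,dx\le(2d+2)\|f_n-f\|_1-\xi. \tag{21}$$
Choose $r=cn^{-1/d}\le1$ so small that any union of $n$ balls of radius $r$ has $F$-measure at most $1/2$. Then $f_n$ has mass at least $\frac12-\|f_n-f\|_1$ outside $\bigcup_i B(Y_i,r)$. Hence
$$(2d+3)\|f_n-f\|_1\ge r^2/2+\xi.$$
Theorem 3.1 and the variance bound for $\int W\,dF_n^*$ give $E|\xi|=O((\log(n)/n)^{1/2})$. This is $o(r^2)$ when $d\ge5$. If $d\le4$ and $G\equiv1$, the central limit theorem gives $E\xi_+\ge cn^{-1/2}$.

(b) Put $r=\theta n^{-1/(d+2)}/\log n$, with a small constant $\theta$. Take at least $cr^{1-d}$ disjoint cubes of side $2r$ in $[\frac13,\frac23]^d$, centred on the hyperplane $x_1=\frac12$. Call a cube *isolated* if no $Y_i$ lies within distance $r\log n$ of it. A given cube fails to be isolated with probability at most $Cn(r\log n)^{d+2}\le1/4$. So, with probability at least $1/2$, at least half of the cubes are isolated.

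Let $x,x'$ lie in an isolated cube $q$. If $|x-Y_i|\ge3R_i(\log n)^{1/2}$, the $i$th kernel at $x$ is at most $C|x-Y_i|^{-d}n^{-3}\le Cn^{-2}$. Otherwise
$$\frac{|x'-Y_i|^2-|x-Y_i|^2}{2R_i^2}\le\frac{Cr\log n}{|x-Y_i|}\le C.$$
Therefore $f_n(x)\le Cf_n(x')+Cn^{-2}$, whatever the bandwidths are.

Fix a small $c_1>0$. If $\inf_qf_n\ge c_1r^2$, then $f_n-f\ge c_1r^2/2$ on a fixed fraction of $q$ next to the hyperplane. Otherwise $f_n\le c_0r^2/8$ on $q$, whereas $f\ge c_0r^2/4$ on half of $q$. Thus, with probability at least $1/2$, every choice of bandwidths has $|f_n-f|\ge cr^2$ on a set of measure at least $cr$.

(c) By Theorem 3.1, replacing $F_n$ by $F_n^*$ changes the expected error by $O((\log(n)/n)^{1/2})$, which is negligible. Let $f_n^*$ be the resulting mean of i.i.d. terms, and put $\varepsilon=E\|f_n^*-f\|_1$. We may assume that $\varepsilon$ is small.

By Jensen's inequality $\|Ef_n^*-f\|_1\le\varepsilon$. The argument for (21), with $F$ in place of $F_n$, gives $\int\min(r_n^2,1)\,dF\le C\varepsilon$. So there is a set $A$ with $F(A)\ge1/2$ on which $f\le C$ and $r_n\le h:=C\varepsilon^{1/2}$.

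Partition $\mathbb R^d$ into cubes $q$ of side $h$. The number $n_q$ of uncensored observations in $A\cap q$ is binomial, with parameter $\pi_q\le Ch^d$, and $\sum\pi_q\ge G(1)/2$. Each of these observations puts mass at least $c/n$ into $q$. Symmetrization, followed by Khintchine's inequality in each cube, yields
$$4\varepsilon+n^{-1/2}\ge\frac cn\sum_qE\,n_q^{1/2}\ge c\sum_q\frac{\pi_q}{(1+n\pi_q)^{1/2}}\ge c\,(1+n\varepsilon^{d/2})^{-1/2}.$$
The middle step is Hölder's inequality $En_q\le(En_q^{1/2})^{2/3}(En_q^2)^{1/3}$. It follows that $\varepsilon\ge cn^{-2/(d+4)}$. □

## 6. Best rates of convergence for the variable kernel estimator

The bandwidths of Section 4 depend on $f$. A *bandwidth rule* is a measurable choice of the $R_i$ from the observed data. We first show that a bandwidth rule can imitate any estimator.

**THEOREM 6.1.** *Let $\beta>2$, $1\le p\le\infty$, and let $\eta$ be as in Corollary 4.2. Under the assumptions of Section 2, for every estimator $g_n$ with values in $L_p$ there is a bandwidth rule, depending only on $g_n$, $F_n$ and $p$, such that*
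$$E\|f_n-f\|_p\le2E\|g_n-f\|_p+C\log(n)^Cn^{-\eta} \tag{22}$$
*for all $n\ge2$ and $f\in\mathcal F(\beta,L)$. For $p=2$ there is a rule, depending also on $\beta$, $L$ and $G(1)$, for which the factor 2 is replaced by 1.*

**PROOF.** Enumerate the vectors of positive rational bandwidths. Take the first one for which $\|f_n-g_n\|_p$ is within $1/n$ of its infimum. The triangle inequality gives
$$\|f_n-f\|_p\le2\|g_n-f\|_p+D_p(F_n,f)+1/n.$$
On the event of Theorem 3.1 apply Corollary 4.2. Outside this event, and for small $n$, use $D_p\le1+L$. This proves (22).

For $p=2$, let $\mathcal G_n$ be the set of densities in $\mathcal F(\beta,L)$ whose distribution satisfies (3) in place of $F$, with $\lambda$ from Theorem 3.1. This set is compact in $L_2$. It is convex because the square root is concave. Let $\tilde g_n$ be the $L_2$ projection of $g_n$ onto $\mathcal G_n$, or a fixed member of $\mathcal F(\beta,L)$ if $\mathcal G_n$ is empty. Apply the preceding rule to $\tilde g_n$.

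On the event of Theorem 3.1 we have $f\in\mathcal G_n$, so $\|\tilde g_n-f\|_2\le\|g_n-f\|_2$. Corollary 4.2 is deterministic and applies to $\tilde g_n$, so $\|f_n-\tilde g_n\|_2\le C\log(n)^Cn^{-\eta}$. Outside the event, $\|f_n-f\|_2\le C$. □

Let
$$V_n=\inf\ \sup_{f\in\mathcal F(\beta,L)}E\|f_n-f\|_p,$$
where the infimum is over all bandwidth rules in (1). Let $V_n^0\le V_n$ be the corresponding infimum over all estimators.

**THEOREM 6.2.** *Let $\beta>2$, $1\le p\le\infty$ and $L\ge L_0(\beta,d)$, and define $\alpha$ by (2). Under the assumptions of Section 2, for large $n$,*
$$c\,n^{-\alpha}\log(n)^{-3}\le V_n\le C\,n^{-\alpha}\log(n)^C. \tag{23}$$
*Suppose in addition that*
$$\frac\beta{2\beta+d}<\min\Big\{\frac2d,\ \frac{2+1/p}{d+2}\Big\}. \tag{24}$$
*Then $V_n\le(2+o(1))V_n^0$. For $p<\infty$ both risks are then of exact order $n^{-\beta/(2\beta+d)}$, and for $p=2$ we have $V_n/V_n^0\to1$. In particular, $V_n=O(V_n^0)$ for every $\beta>2$ if and only if $d\le2+2/p$.*

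**PROOF.** For complete data and large $L$, the bound $V_n^0\ge cn^{-\beta/(2\beta+d)}$ is classical (see Hasminskii and Ibragimov (1990)). It persists under censoring, since a censored sample can be simulated from a complete one.

For a matching upper bound, let $Q$ be a smooth, compactly supported kernel with integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Put $h=n^{-1/(2\beta+d)}$, $Q_h=h^{-d}Q(\cdot/h)$ and $g_n=Q_h*F_n$. Then $\|Q_h*f-f\|_p\le Ch^\beta$. For $p<\infty$, Rosenthal's inequality gives
$$E\|Q_h*(F_n^*-F)\|_p\le C(nh^d)^{-1/2}=Ch^\beta.$$
On the event of Theorem 3.1, the function $Q_h*(F_n-F_n^*)$ has $L_1$ norm $O(\lambda^{1/2})$ and uniform norm $O((\lambda/h^d)^{1/2})$. By interpolation, its $L_p$ norm is $o(h^\beta)$ for $p<\infty$. The exceptional event contributes $O(h^{-d}n^{-2})$. Hence $V_n^0\le Cn^{-\beta/(2\beta+d)}$ for $p<\infty$. For $p=\infty$, (4) gives the same bound with an extra factor $\log(n)^{1/2}$.

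By (22), $V_n\le2V_n^0+C\log(n)^Cn^{-\eta}$, and the factor 2 may be dropped when $p=2$. We always have $\eta\ge\alpha$, and $\eta>\alpha$ under (24). This proves the upper bound in (23) and the assertions under (24).

For the lower bound in (23), take $L_0$ so large that $\mathcal F(\beta,L)$ contains a density as in Theorem 5.1(b). If $\alpha$ is the first exponent in (2), use $V_n\ge V_n^0$. If it is the second, then $2/d<1/2$, so $d\ge5$ and (18) applies. If it is the third, use (19).

Finally, if $d\le2+2/p$, both terms on the right of (24) are at least $1/2$, so (24) holds for every $\beta$. If $d>2+2/p$, then $\alpha<\beta/(2\beta+d)$ for large $\beta$, and (23) shows that $V_n/V_n^0\to\infty$. □

## References

ABRAMSON, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* **10** 1217–1223.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

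BREIMAN, L., MEISEL, W. and PURCELL, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

CSÖRGŐ, S. (1996). Universal Gaussian approximations under random censorship. *Ann. Statist.* **24** 2744–2778.

DEVROYE, L. and LUGOSI, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II* 405–424. Birkhäuser, Boston.

DEVROYE, L. and PENROD, C. S. (1984). Distribution-free lower bounds in density estimation. *Ann. Statist.* **12** 1250–1262.

FEFFERMAN, C. and PHONG, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Nat. Acad. Sci. U.S.A.* **75** 4673–4674.

GINÉ, E. and SANG, H. (2013). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. *IMS Collections* **9** 128–149. arXiv:1006.0971.

HALL, P. (1992). On global properties of variable bandwidth density estimators. *Ann. Statist.* **20** 762–778.

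HASMINSKII, R. and IBRAGIMOV, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory. *Ann. Statist.* **18** 999–1010.

JONES, M. C., McKAY, I. J. and HU, T.-C. (1994). Variable location and scale kernel density estimation. *Ann. Inst. Statist. Math.* **46** 521–535.

KAPLAN, E. L. and MEIER, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* **53** 457–481.

KLOECKNER, B. R. (2020). Empirical measures: regularity is a counter-curse to dimensionality. *ESAIM Probab. Stat.* **24** 408–434.

McKAY, I. J. (1993). A note on bias reduction in variable-kernel density estimates. *Canad. J. Statist.* **21** 367–375.

SCHÄFER, H. (1986). Local convergence of empirical measures in the random censorship situation with application to density and rate estimators. *Ann. Statist.* **14** 1240–1245.

STUTE, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.

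STUTE, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.* **45** 89–103.

TERRELL, G. R. and SCOTT, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.
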